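# Minimax Posterior Rates for Mixtures of Regressions with Unbounded Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of regressions the slope vector is drawn from an unknown distribution. We determine, up to logarithmic factors, the minimax Hellinger rates for mixtures of logistic, Poisson and normal regressions with unbounded slopes and bounded covariates of any fixed dimension $d$. The slope distribution satisfies a polynomial tail bound in the normal case (with known variance) and an exponential tail bound in the Poisson case. In the logistic case it satisfies a polynomial tail bound or none at all, and the design must be well spread. The lower bounds are proved for covariates uniform on a ball. A sieve prior with heavy-tailed slopes attains the rates without knowing the tail index, and normal slopes suffice in the Poisson case. For logistic mixtures with one covariate and an arbitrary mixing distribution, the rate is $(\log n)^2/\sqrt n$, whereas normal slopes cannot give a uniform rate faster than $n^{-1/6}$.

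## 1 Introduction

Mixtures of regressions describe populations whose members respond differently to the same covariates. Each observation follows an ordinary regression model, but with its own unobserved slope. When little is known about the slopes, a natural Bayesian approach is to use a finite mixture with a prior on the number of components.

Posterior consistency for such models was studied by Viele and Tong [19] and Ge and Jiang [4]. Choi [2, Theorem 2.1], building on [5, 14], obtained a rate for a single covariate and a normal prior on the slopes. That rate is
$$\max\{(\log n)^{(1+\delta)/6}n^{-1/6},\ t_n^{1/2}\},$$
where $t_n$ must satisfy a Kullback–Leibler prior mass condition. The theorem was applied to logistic and normal mixtures, and the Poisson rate was left open. Do, Do and Nguyen [3] later obtained posterior rates when the number of components is bounded.

For general mixing distributions, the best results we know concern maximum likelihood. Jiang and Guntuboyina [8] proved the squared Hellinger rate $(\log n)^{d+1}/n$ for normal regressions with slopes in a compact set. Li, Zhang and Bing [11] treated logistic regressions whose slopes have a weak moment of order $p>0$. With a sieve tuned to $p$, they obtained the mean squared error $(\log n)^{d+1}n^{-2p/(2p+d)}$. For mixtures without covariates, heavy-tailed rates are known up to logarithms in the normal case [9, 21] and the Poisson case [15].

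We find the optimal exponents for all three regression models and show that a posterior attains them. Under the tail, design and prior assumptions of Section 2, the squared Hellinger rate is $n^{-r}$ up to logarithms, where
$$r=\frac{d+2p}{2d+2p-1}\ \ \text{(logistic)},\qquad r=\min\Big\{\frac{p}{p+1},\ \frac{d+p-1}{2d+p-1}\Big\}\ \ \text{(Poisson, normal)}.\tag{1}$$
Here $p$ is the tail index of $|\beta|$, or of $e^{|\beta|/2}$ in the Poisson model. The logistic exponent exceeds that of [11] for every $d$ and $p$. It stays above $1/2$ even for $p=0$, which means no tail condition. In the other two models the exponent does not depend on the dimension when $p\le1$.

Section 2 describes the model, states the theorem, and reduces its upper bound to an approximation problem. Section 3 solves that problem and proves the lower bound for each of the three regressions. Section 4 lists what remains open.

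## 2 Bayesian Mixture of Regressions

We observe independent pairs $Z_i=(X_i,Y_i)$, $i\le n$. The covariate $X_i$ has law $Q_i$ on the Euclidean unit ball of $\mathbb R^d$. Point masses are allowed, so fixed designs are included. Put $Q=n^{-1}\sum_iQ_i$.

### 2.1 Notations

The component density is $H(y|x,\beta)=h(y,x^\top\beta)$ with respect to counting or Lebesgue measure $\mu$. We consider three choices.

- Logistic regression: $h(y,\eta)=e^{y\eta}/(1+e^\eta)$, for $y=0,1$.
- Poisson regression: $h(y,\eta)=\exp(y\eta-e^\eta)/y!$, for $y=0,1,\dots$
- Normal regression: $h(y,\eta)=(2\pi)^{-1/2}e^{-(y-\eta)^2/2}$. Any known variance reduces to this case by scaling.

These are exponential families with cumulant functions $A(\eta)=\log(1+e^\eta)$, $e^\eta$ and $\eta^2/2$. In each case $h$ is log-concave in $\eta$, $0<h\le1$, and $|\partial_\eta h|\le1$. For the Poisson family the last bound follows from Fourier inversion:
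$$|\partial_\eta h|\le\frac1{2\pi}\int_{-\pi}^{\pi}e^\eta|t|\exp(-2e^\eta t^2/\pi^2)\,dt\le\frac\pi4.$$

For a finite measure $F$ on $\mathbb R^d$ and nonnegative functions $f,g$, write
$$f_F(y|x)=\int H(y|x,\beta)\,dF(\beta),\qquad d_H^2(f,g)=\iint(\sqrt f-\sqrt g)^2\,d\mu\,dQ.$$
We often use that $d_H^2$ is at most the $L_1$ distance, and that
$$d_H^2\Big(\sum_j f_j,\sum_j g_j\Big)\le\sum_j d_H^2(f_j,g_j).\tag{2}$$

The sieve prior is $\Pi=\sum_ka_k\Pi_k$. Under $\Pi_k$, $F=\sum_{j\le k}w_j\delta_{\beta_j}$ has Dirichlet weights and, independently, i.i.d. slopes with density $\nu$. The posterior is $\Pi_n$, and $E_0$ is expectation under the true conditional density $f_0$.

Throughout, $\ell=\log n$ and $n$ is large. The positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and the constants in the assumptions.

### 2.2 A theorem for posterior convergence for mixtures

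The general rate theorems [6, 14], and their application to mixtures in [2, 5, 7], need prior mass on Kullback–Leibler neighborhoods of $f_0$. With unbounded slopes these neighborhoods may contain no finite mixture. Indeed, a finite normal mixture has $Ee^{Y^2/4}<\infty$, so the divergence from a truth with $EY^2=\infty$ is infinite. The same happens for a Poisson truth with $EY=\infty$. We use the following assumptions instead.

**Assumption (i)** Let $s(\beta)=|\beta|$ in the logistic and normal models, and $s(\beta)=e^{|\beta|/2}$ in the Poisson model. For a constant $c_0\ge1$, the truth is $f_0=f_{F_0}$ with
$$F_0\in\mathcal T_p=\{F \text{ a probability measure}:\ F(s(\beta)>t)\le c_0t^{-p}\text{ for all }t\ge1\}.$$
Here $p>0$. In the logistic model $p=0$ is also allowed.

**Assumption (ii)** (Logistic model only.) If $X\sim Q$ and $U$ is independent and uniform on $[1/2,1]$, then $UX$ falls in any axis-parallel cube of side $1/n$ with probability at most $c_0n^{-d}$.

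**Assumption (iii)** For a constant $c_1\ge1$, the Dirichlet parameters lie in $[1/c_1,c_1]$, and
$$e^{-c_1k\log(k+1)}\le a_k\le c_1e^{-k/c_1},\qquad \nu(\beta)\ge(2+|\beta|)^{-c_1}.$$
In the Poisson model it is enough that $\nu(\beta)\ge e^{-c_1(1+|\beta|^2)}$.

We make three comments.

1. The class $\mathcal T_0$ contains every probability measure.
2. Assumption (ii) holds if $Q$ has a bounded density. It also holds if one covariate is an intercept and the others have a bounded joint density, or if $d=1$ and $X_i=i/n$.
3. Assumption (iii) allows a geometric or shifted Poisson number of components and Student $t$ slopes. In the Poisson model it allows the normal slopes of [2]. The prior depends on neither $n$ nor $p$.

**Theorem 2.1** *Let $r$ be given by (1), and let $\varepsilon_n=(\log n)^{d+1}n^{-r/2}$.*

*(a) Under assumptions (i)–(iii) there is a constant $M$ such that, for all large $n$,*
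$$\sup_{F_0\in\mathcal T_p}E_0\,\Pi_n\{d_H(f_0,f_F)\ge M\varepsilon_n\}\le4n^{-2}.$$
*In particular, for each $F_0\in\mathcal T_p$ this posterior probability tends to zero almost surely.*

*(b) If the $X_i$ are uniform on the unit ball, then for all large $n$ every estimator $\hat f$ satisfies*
$$\sup_{F_0\in\mathcal T_p}E_0\,d_H^2(f_0,\hat f)\ge\begin{cases}c\,n^{-r}&\text{(logistic, normal)},\\ c\,n^{-r}(\log n)^{-2d-1}&\text{(Poisson)}.\end{cases}$$

By convexity, part (a) gives the posterior mean a risk of order at most $\varepsilon_n^2$. Hence $r$ is the minimax exponent in the setting of (b).

The next lemma reduces (a) to Hellinger approximation. Its proof absorbs into the prior the observations that an approximating mixture explains badly. The treatment of large $k$ follows [1], and the square root argument follows Le Cam and Walker [20].

**Lemma 2.2** *Let $a_k$ and the Dirichlet parameters be as in (iii), let $\nu$ be any density, and fix $\kappa\ge1$. For a probability measure $G=\sum_{j\le m}v_j\delta_{\theta_j}$, put $\nu_j=\min\{1,\inf_{|\beta-\theta_j|\le1}\nu(\beta)\}$. Suppose that*
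$$R\ge n\,d_H^2(f_0,f_G)+m+\ell+\frac1\ell\sum_j\log\frac1{\nu_j}+\sum_i\Pr(|Y_i|>n^\kappa).$$
*Then $E_0\Pi_n\{d_H^2(f_0,f_F)\ge CR\ell^2/n\}\le4n^{-2}$ for large $n$. The constant and the threshold for $n$ depend only on $d,\kappa,c_1$.*

**Proof** Since $d_H^2\le2$, we may assume $R\ell^2\le n$. Put $g=f_G$. Let $P_i$ and $P_i'$ be the laws of $Z_i$ under $f_0$ and $g$, and let $b_i$ be their squared Hellinger distance. Define
$$S=\{(x,y):|y|\le n^\kappa,\ 4n^{-\kappa-1}\le f_0\le4g\},\qquad I=\{i:Z_i\in S\},\qquad O=I^c.$$
Where $f_0>4g$ we have $f_0\le4(\sqrt{f_0}-\sqrt g)^2$. Therefore
$$P_i(S^c)\le\Pr(|Y_i|>n^\kappa)+12/n+4b_i,\qquad \sum_iP_i(S^c)\le16R.$$
It follows that $E_0e^{|O|}\le e^{28R}$.

On $S$ we have $(f_0-g)^2/g\le9(\sqrt{f_0}-\sqrt g)^2$. Also $P_i'(S^c)\le2P_i(S^c)+2b_i$. Writing $f_0^2/g=(f_0-g)^2/g+2f_0-g$, we get
$$E_0\prod_{i\in I}\frac{f_0}{g}(Z_i)\le\prod_{i\le n}\{1+11b_i+P_i(S^c)\}\le e^{27R}.$$
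Since $R\ge\ell$, with probability at least $1-2n^{-2}$,
$$|O|\le30R,\qquad\prod_{i\in I}(g/f_0)(Z_i)\ge e^{-29R}.\tag{3}$$

*A reweighted prior.* Let
$$M^*=\max_{\mathcal P}\prod_{D\in\mathcal P}\int\prod_{i\in D}H(Y_i|X_i,\beta)\,\nu(\beta)\,d\beta,$$
where $\mathcal P$ ranges over the partitions of $O$, and $M^*=1$ if $O$ is empty. Put
$$d\Pi^*=\frac1{M^*}\prod_{i\in O}f_F(Z_i)\,d\Pi,\qquad J(\mathcal A)=\int_{\mathcal A}\prod_{i\in I}\frac{f_F}{f_0}(Z_i)\,d\Pi^*.$$
Then $\Pi_n(\mathcal A)=J(\mathcal A)/J$, where $J$ is the integral over the whole parameter space.

Expand $\prod_Of_F$ as a sum over allocations of the observations to the $k$ components. For each allocation the integral over the slopes is at most $M^*$, and the products of weights sum to one. Thus, whatever the data,
$$\Pi^*(k\text{ components})\le a_k.\tag{4}$$

*The denominator.* Assume (3), and let the maximizing partition have $t$ blocks. Take $k=t+m\le31R\le n$, and let
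$$w^*=(n^{-2},\dots,n^{-2},(1-tn^{-2})v_1,\dots,(1-tn^{-2})v_m).$$
The weights satisfying $w_j\ge(1-1/n)w_j^*+1/(2nk)$ for all $j$ form a simplex of volume $(2n)^{1-k}/(k-1)!$. The Dirichlet density is at least $C^{-k}\prod_jw_j^{c_1}$, so this simplex has probability at least $n^{-Ck}$.

Require also that $|\beta_{t+j}-\theta_j|\le n^{-\kappa-2}$ for $j\le m$. This has probability at least $n^{-Cm}\prod_j\nu_j$. Since $g\ge n^{-\kappa-1}$ on $S$ and $H$ is 1-Lipschitz in $\beta$, the two requirements give $f_F\ge(1-1/n)^3g$ on $S$. For $i$ in the $j$th block of $O$ they give $f_F(Z_i)\ge n^{-3}H(Y_i|X_i,\beta_j)$. Integrating over $\beta_1,\dots,\beta_t$ now cancels $M^*$. As $a_k\ge n^{-Ck}$, we obtain
$$J\ge e^{-C_1R\ell}\quad\text{on the event (3)}.\tag{5}$$

*Many components.* The measure $\Pi^*$ depends only on $O$ and $(Z_i)_{i\in O}$. Sum over the possible sets $O$, integrating first over $(Z_i)_{i\in I}$. By (4),
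$$E_0J(k>K)\le\prod_i\{1+P_i(S^c)\}\sum_{k>K}a_k\le Ce^{16R-K/c_1}.$$
Choose $K=\lceil C_2R\ell\rceil$ so that this is at most $n^{-2}e^{-C_1R\ell}$. Then $K\le n$ for large $n$.

*Few components.* Each set $\{\eta:h(y,\eta)>a\}$ is an interval. The subgraph of $H(\cdot|\cdot,\beta)$ is therefore described by two inequalities affine in $\beta$. So these functions form a VC-subgraph class whose index is bounded in terms of $d$. Such a class, bounded by one, has $L_1$ covering numbers at most $C\delta^{-C}$ at radius $\delta$ under every probability measure [18, Theorem 2.6.7].

Apply this to the normalized restriction of $Q\otimes\mu$ to $\{|y|\le n^\kappa\}$, and discretize the weights. The set $\{k\le K,\ d_H(f_0,f_F)\ge\epsilon\}$ splits into at most $n^{CK}$ pieces of diameter at most $n^{-3}$ in $L_1(S,Q\otimes\mu)$. Since $Q_i\le nQ$, the diameter in each $L_1(S,Q_i\otimes\mu)$ is at most $n^{-2}$.

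Fix a piece $\mathcal A$ and a member $f_1$. Every mixture $\bar f$ of members of $\mathcal A$ satisfies
$$\int_S\sqrt{\bar ff_0}\,d\mu\,dQ_i\le\rho_i:=\int\sqrt{f_1f_0}\,d\mu\,dQ_i+1/n.$$
Given $O$ and its observations, integrate $J(\mathcal A)^{1/2}$ over $Z_i\in S$, $i\in I$, one coordinate at a time. At each step the coordinate enters through such a mixture $\bar f$, and so contributes a factor at most $\rho_i$. At the end $\Pi^*(\mathcal A)^{1/2}\le1$ remains. Summing over $O$ gives
$$E_0J(\mathcal A)^{1/2}\le\prod_i\{\rho_i+P_i(S^c)\}\le e^{1+16R-n\epsilon^2/2}.$$

Finally, $\Pi_n(\mathcal A)\le\{J(\mathcal A)/J\}^{1/2}$. By (5),
$$E_0\Pi_n\{d_H(f_0,f_F)\ge\epsilon\}\le3n^{-2}+n^{CK}e^{C_1R\ell/2+1+16R-n\epsilon^2/2}.$$
Take $n\epsilon^2$ to be a large multiple of $R\ell^2$. ∎

## 3 Convergence of Posterior

We complete the proof of Theorem 2.1 one model at a time. For (a) we construct the measure $G$ in Lemma 2.2, and for (b) we construct a hypercube of alternatives. We first collect the tools common to the three models.

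Take $\kappa=1$ in the logistic model and $\kappa=2+2/p$ otherwise. For $p>0$, the event $s(\beta)>n^{1/p}$ has probability at most $c_0/n$. Markov's inequality outside this event shows that
$$\int_{|y|>n^\kappa}f_{F_0}(y|x)\,d\mu\le C/n\qquad(F_0\in\mathcal T_p,\ |x|\le1).\tag{6}$$
In the logistic model (6) is trivial. In all cases the last term in Lemma 2.2 is therefore bounded.

Call a Borel set a *cell* if it lies in $T([-1/2,1/2]^d)$ for an affine bijection $T$ with the following property. For all $x$ and $y$, the function $z\mapsto h(y,x^\top T(z))$ is holomorphic and bounded by $C$ on the closed unit polydisc of $\mathbb C^d$.

Part (a) of the next lemma is local moment matching, as in [7, 21]. Part (b) is Maurey's sampling argument [13].

**Lemma 3.1** *Let $F\le F_0$ be a measure of mass $w$, where $F_0\in\mathcal T_p$. In each part, $G$ has mass $w$ and its atoms can be taken in any given Borel set carrying $F$.*

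*(a) If $F$ is carried by $L$ cells, there is $G$ with at most $CL\ell^d$ atoms and $d_H^2(f_F,f_G)\le C/n$.*

*(b) In the Poisson and normal models, if $F$ is carried by $\{s(\beta)\le t\}$ with $t\ge1$, then for each $m\geq 1$ there is $G$ with at most $m$ atoms and $d_H^2(f_F,f_G)\le3w\min(1,t/m)$.*

**Proof** (a) Make the cells disjoint. By Cauchy's estimates, the Taylor polynomial of degree less than $N$ in each $z_j$ approximates $H$ on a cell within $C2^{-N}$. By Carathéodory's theorem, the corresponding $N^d$ moments of $F$ on the cell are matched by a measure with at most $N^d$ atoms. With $N=\lceil C\ell\rceil$ we get $|f_F-f_G|\le n^{-\kappa-1}$ everywhere. The masses agree, so (6) gives
$$\int|f_F-f_G|\,d\mu=2\int(f_F-f_G)_+\,d\mu\le C/n.$$

(b) Let $B$ be the radius of the ball $\{s(\beta)\le t\}$, and put $\bar h(y)=\sup_{|\eta|\le B}h(y,\eta)$. Since $\int|\partial_\eta h|\,d\mu\le\sqrt{A''(\eta)}$,
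$$\int\bar h\,d\mu\le1+\int_{-B}^B\sqrt{A''(\eta)}\,d\eta\le3t.$$
Give weight $w/m$ to each of $m$ independent draws from $F/w$. Then $Ef_G=f_F$ and $\operatorname{Var}f_G\le(w/m)\bar hf_F$. As $(\sqrt{f_G}-\sqrt{f_F})^2\le(f_G-f_F)^2/f_F$, we have $Ed_H^2\le3wt/m$. Also $d_H^2\le2w$ always. ∎

For the lower bounds we use Assouad's lemma [17, Theorem 2.12] in the following form. Suppose the observations are i.i.d., and let $\varrho$ be Hamming distance on $\{0,1\}^K$. If
$$d_H^2(f_\omega,f_{\omega'})\ge\lambda\varrho(\omega,\omega')\ \text{ always},\qquad d_H^2(f_\omega,f_{\omega'})\le C/n\ \text{ when }\varrho(\omega,\omega')=1,\tag{7}$$
then every estimator has squared Hellinger risk at least $cK\lambda$ at some $f_\omega$. The next lemma supplies the first inequality in (7).

**Lemma 3.2** *Let $\vartheta_j$ be finitely many distinct points of a translate of $a\mathbb Z^q$. Let $\mathcal X\subset\mathbb R^q$ be an axis-parallel cube of side $\rho$, and let $\psi\in L_1\cap L_2(\mathbb R)$. For real $\Delta_j$,*
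$$\int_{\mathcal X}\int_{\mathbb R}\Big|\sum_j\Delta_j\psi(v-x^\top\vartheta_j)\Big|^2dv\,dx\ge\frac{(\rho/2)^q}{2\pi}\int_{|\xi|\ge2\pi/(a\rho)}|\hat\psi(\xi)|^2d\xi\ \sum_j\Delta_j^2.$$

**Proof** Apply Plancherel's theorem in $v$. For $|\xi|\ge2\pi/(a\rho)$, the function $x\mapsto|\sum_j\Delta_je^{i\xi x^\top\vartheta_j}|^2$ has period $2\pi/(a|\xi|)\le\rho$ in each coordinate, and its mean is $\sum_j\Delta_j^2$. The cube $\mathcal X$ contains a cube of side at least $\rho/2$ made of whole periods. ∎

### 3.1 Mixture of logistic regressions

A large logistic slope acts mainly through its direction. We therefore use cells that are long in the radial direction, and we sample the largest slopes within narrow cones.

Stratified sampling of sigmoids is due to Makovoz [12]; see also [10, 16]. For $p=0$ the approximation exponent below is the one known from that work for squared error. Hellinger loss needs a further argument, because $f_0$ may approach zero.

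**Lemma 3.3** *Assume (i) and (ii), and let $1\le B\le n$ be an integer. There is a probability measure $G$ with at most $C\ell^{d+1}B^{d-1}$ atoms, all of norm at most $n^C$, such that*
$$d_H^2(f_0,f_G)\le C\ell^2B^{-d-2p}+C/n.$$

**Proof** Write $u=\beta/\|\beta\|_\infty$. Covering a slab by cubes of side $1/n$ and using (ii) gives
$$Q(|x^\top u|\le t)\le\Pr(|UX^\top u|\le t)\le C(t+1/n).\tag{8}$$
If $p>0$, move the mass of $\{|\beta|>n^{1/p}\}$ to the origin. If $p=0$, replace each $\beta$ with $\|\beta\|_\infty>n^2$ by $n^2u$. The latter operation changes $H$ by at most $e^{-n}$ unless $|x^\top u|\le1/n$. In both cases the $L_1$ change in $f_0$ is at most $C/n$, and the new measure is still in $\mathcal T_p$. We may thus assume that $F_0$ is carried by $\{|\beta|\le n^C\}$.

Divide each of the $2d$ faces of $[-1,1]^d$ into cubes of side $1/(2dB)$. These generate at most $CB^{d-1}$ cones, which we call narrow. Split $F_0$ into $F^{\rm in}$, on $\{\|\beta\|_\infty\le B\}$, and the remainder $F^{\rm out}$.

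*The inner part.* For complex $\eta$ we have $|h(y,\eta)|\le2$ whenever $|\operatorname{Im}\eta|\le3/2$ or $|\operatorname{Re}\eta|\ge1$. In particular, cubes of side $1/d$ are cells, and boundedly many of them cover $[-1,1]^d$.

Consider a narrow cone over the face $u_1=1$, with central direction $u_0$; the other faces are symmetric. Its part with $b\le\beta_1\le\min(3b/2,B)$ lies in the image of $[-1/2,1/2]^d$ under
$$T(z)=b(5/4+z_1/2)u_0+(0,z_2,\dots,z_d)/(2d).$$
Put $a=b\,x^\top u_0$. On the unit polydisc,
$$|\operatorname{Im}x^\top T(z)|\le|a|/2+1/2,\qquad|\operatorname{Re}x^\top T(z)|\ge3|a|/4-1/2.$$
Use the first bound if $|a|\le2$ and the second otherwise. This part of the cone is thus a cell. Taking $b=1,3/2,(3/2)^2,\dots$, we cover $\{\|\beta\|_\infty\le B\}$ by $C\ell B^{d-1}$ cells. Lemma 3.1(a) now replaces $F^{\rm in}$ by $C\ell^{d+1}B^{d-1}$ atoms, with squared error at most $C/n$.

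*The outer part.* Let $w\le c_0B^{-p}$ be its mass, which we may take to be positive. Put $m=B^{d-1}$ and $\tau=3\ell/B$. In a narrow cone of outer mass $w_\Gamma$, draw $\lceil mw_\Gamma/w\rceil$ independent slopes from the normalized restriction of $F^{\rm out}$, and divide $w_\Gamma$ equally among them. This gives at most $Cm$ atoms in total, each of weight at most $w/m$.

Fix $x$. Within a narrow cone, $|x^\top(u-u_0)|\le1/B$. If $|x^\top u_0|>2\ell/B$, then $x^\top\beta$ has constant sign and modulus at least $\ell$ on the outer part of the cone. The variance of $H$ there is at most $n^{-2}$. Otherwise $|x^\top u|\le\tau$ throughout the cone.

Let $F'$ be the restriction of $F^{\rm out}$ to any union of narrow cones, and let $G'$ be its sampled version. Then $Ef_{G'}=f_{F'}$, and we have shown that
$$\operatorname{Var}f_{G'}(y|x)\le\frac wm\min\big\{f_{F'}(y|x),\ F'(|x^\top u|\le\tau)+n^{-2}\big\}.\tag{9}$$
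The first term in the minimum comes from $H^2\le H$.

*The case $p>0$.* Half the mass of $F_0$ lies in a fixed ball, so $f_0\ge c$. Take $F'=F^{\rm out}$. By (8) and (9),
$$E\,d_H^2(f_0,f_{F^{\rm in}+G'})\le C\frac wm(w\tau+n^{-2})\le C\ell B^{-d-2p}+C/n.\tag{10}$$

*The case $p=0$.* By (2) we can treat each face separately. Let $F'$ correspond to the face $u_1=1$. Take $y=1$; the case $y=0$ follows on replacing $x$ by $-x$. Define
$$\Phi_t(x)=1/n+F'(x^\top u\ge-t),\qquad\chi_t(x)=\log\{\Phi_t(x)/\Phi_{-t}(x)\}.$$
If $f_{F'}(1|x)<1/n$, then $E(\sqrt{f_{G'}}-\sqrt{f_{F'}})^2\le2/n$. Otherwise the inequality $f_{F'}(1|x)\ge F'(x^\top u\ge0)/2$ gives $f_{F'}(1|x)\ge\Phi_{-2\tau}(x)/3$. Moreover $F'(|x^\top u|\le\tau)\le\Phi_{2\tau}-\Phi_{-2\tau}$, and $\min(1,3v)\le4\log(1+v)$ for $v\ge0$. In both cases, therefore, (9) gives
$$E\big(\sqrt{f_{G'}(1|x)}-\sqrt{f_{F'}(1|x)}\big)^2\le4\chi_{2\tau}(x)/m+2/n.$$

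For every $x'$ in a cube of side $1/n$ containing $Ux$, we have $\chi_{2\tau}(x)\le\chi_{2\tau}(Ux)\le\chi_{3\tau}(x')$, since $d/n\le\tau$. Assumption (ii) then yields
$$\int\chi_{2\tau}\,dQ\le c_0\int_{[-2,2]^d}\chi_{3\tau}(x)\,dx.$$
Because $u_1=1$, we have $\Phi_t(x)=\Phi_0(x+te_1)$. The function $\Phi_0$ is nondecreasing in $x_1$, with values in $[1/n,2]$. The integral of $\chi_{3\tau}$ over $x_1$ therefore telescopes, and is at most $6\tau\log(2n)$. Hence
$$E\,d_H^2(f_{F'},f_{G'})\le C\ell^2B^{-d}+C/n.$$

In either case, choose a realization whose total error is at most its expectation. Combine it with the inner approximation, using (2) and the triangle inequality. ∎

**Proof of Theorem 2.1(a), logistic model** Take $B=\lceil n^{1/(2d+2p-1)}\rceil$, so that $nB^{-d-2p}\le B^{d-1}$. By (iii), $\log(1/\nu_j)\le C\ell$. Lemma 2.2 applies with $R=C\ell^{d+1}B^{d-1}$, and $R\ell^2/n\le C\ell^{d+3}n^{-r}\le C\varepsilon_n^2$. ∎

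**Remark** For $p>0$, assumption (ii) was used only to gain the factor $\tau$ in (10). For an arbitrary design in the unit ball, the same construction has squared error at most $CB^{1-d-2p}+C/n$, for any integer $1\le B\le n^C$. Taking $B=\lceil n^{1/(2d+2p-2)}\rceil$ proves part (a) with $r$ replaced by
$$\frac{d+2p-1}{2d+2p-2}.$$
This still exceeds $2p/(2p+d)$. Since $d_H^2$ dominates the mean squared error of the response probability, the exponent of [11] is improved for every bounded design.

**Proof of Theorem 2.1(b), logistic model** Put $B=n^{1/(2d+2p-1)}$ and $w=(3B)^{-p}/2$. Let $\theta_j=(B,-\vartheta_j)$, where $\vartheta_j$ runs over the $K\asymp B^{d-1}$ points of $a\mathbb Z^{d-1}$ of norm at most $B$. The constant $a$ is chosen below. Define
$$F_\omega=(1-w)\delta_0+\frac wK\sum_j\delta_{(1+\omega_j)\theta_j}\in\mathcal T_p.$$
The response probabilities lie in $[1/4,3/4]$. With $\psi(v)=h(1,2v)-h(1,v)$, it follows that
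$$d_H^2(f_\omega,f_{\omega'})\asymp\frac{w^2}{K^2}\int\Big|\sum_j(\omega_j-\omega_j')\psi(x^\top\theta_j)\Big|^2dQ.$$
Since $|\psi(v)|\le e^{-|v|}$, neighboring hypotheses are at squared distance at most $Cw^2/(K^2B)\asymp1/n$.

For the separation, restrict the integral to $[-1/2,1/2]\times\mathcal X$, where $\mathcal X\subset\mathbb R^{d-1}$ is the centered cube of side $1/(2d)$. Substitute $v=Bx_1$. For $x'\in\mathcal X$ we have $|x'^\top\vartheta_j|\le B/4$. Extending the $v$-integral to $\mathbb R$ therefore adds at most $CK^2e^{-B/2}=o(1)$.

Choose $a$ so large that the Fourier integral in Lemma 3.2 is positive. Then (7) holds with $\lambda=c/n$, and the risk is at least $cK/n\asymp n^{-r}$. For $d=1$, take $K=1$ and $\theta_1=B$; the same calculation applies without Lemma 3.2. ∎

We next return to the normal slopes of [2]. They give a rate polynomially faster than $n^{-1/6}$ under any polynomial tail bound. Without a tail bound, the prior has to be changed.

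**Proposition 3.4** *Let $d=1$, and let the prior be as in (iii) except that $\nu$ is a centered normal density.*

*(a) Under (i) and (ii), the conclusion of Theorem 2.1(a) holds with $\varepsilon_n=\ell^{3/2}n^{-(2p+1)/(4p+6)}$.*

*(b) If $X_i=i/n$ and $F_0=\delta_{n^2}\in\mathcal T_0$, then $E_0\Pi_n\{d_H(f_0,f_F)\le cn^{-1/6}\}\to0$.*

**Proof** (a) Clip the slopes to $[-B,B]$, where $B=\lceil n^{1/(2p+3)}\rceil$. This changes $f_0$ by at most $c_0B^{-p}e^{-B|x|}$. By (8), the squared Hellinger error is at most $CB^{-2p-1}$. Here we use $f_0\ge c$ if $p>0$, and the $L_1$ bound if $p=0$. The inner construction of Lemma 3.3 needs $C\ell^2$ atoms, each with $\log(1/\nu_j)\le CB^2$. Apply Lemma 2.2 with $R=C\ell B^2$.

(b) With probability tending to one, all responses equal one. Put $B=n^{1/3}$. On that event, a single component with slope in $[B,B+1]$ has log likelihood at least $-\sum_ie^{-iB/n}\ge-B^2$. The marginal likelihood is thus at least $e^{-CB^2}$.

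The likelihood is at most one, and $\Pi(\max_j\beta_j>LB)\le Ce^{-cL^2B^2}$. For a large constant $L$, the posterior therefore concentrates on $\{\max_j\beta_j\le LB\}$. On this set $f_F(0|X_i)\ge1/(1+e)$ for all $i\le n/(LB)$, whereas $f_0(0|X_i)\le e^{-n}$. Hence $d_H^2(f_0,f_F)\ge c/B$ there. ∎

### 3.2 Mixture of Poisson regressions

We write the arguments of this subsection so that they also apply to the normal model.

**Proof of Theorem 2.1(a), Poisson model** Put
$$\gamma=\min\{p,\,1+(p-1)/d\},\qquad m=\lceil n^{1/(1+\gamma)}\rceil,\qquad t_j=2^jm^{1/d}.$$
Then $r=\gamma/(1+\gamma)$ and $m/n\asymp n^{-r}$. Split $F_0$ into three parts: the core $\{s\le t_0\}$, the shells $\{t_{j-1}<s\le t_j\}$ for $1\le j\le\lceil p^{-1}\log_2n\rceil$, and a remainder. The remainder has mass at most $c_0/n$, and we move it to the origin.

By Lemma 3.1(b), the $j$th shell can be replaced by $m$ atoms, with squared error at most $Ct_j^{-p}\min(1,t_j/m)$. This is at most $Cm^{-p}$ if $p\le1$, and at most $Ct_0^{1-p}/m$ if $p\ge1$. By (2), the shells and the remainder together need $C\ell m$ atoms and contribute at most
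$$C\ell m^{-\gamma}+C/n\le C\ell m/n.\tag{11}$$

For the core, observe that for real $u,v$,
$$|h(y,u+iv)|=h(y,u)\exp\{e^u(1-\cos v)\}\le\exp(e^uv^2/2).$$
A cube with center $\theta$ and side at most $e^{-|\theta|/2}$ is therefore a cell. The set $\{j-1\le|\beta|\le j\}$ is covered by $Cj^{d-1}e^{jd/2}$ such cubes. The core has radius $2\log t_0$, so it is covered by $C\ell^{d-1}m$ cells. Lemma 3.1(a) replaces it by $C\ell^{2d-1}m$ atoms, with squared error at most $C/n$.

All atoms have norm at most $C\ell$, so $\log(1/\nu_j)\le C\ell^2$. Lemma 2.2 applies with $R=C\ell^{2d}m$, and $R\ell^2/n\le C\varepsilon_n^2$. ∎

For the lower bound we convert the response into an observation from a location family. The following lemma lists what is needed. We identify $\mathbb R^q$ with the span of the first $q$ coordinates.

**Lemma 3.5** *Consider the Poisson or normal model with covariates uniform on the unit ball, and let $1\le q\le d$. Suppose that $t,\sigma>0$ and $0<\rho\le1$, depending on $n$, satisfy*
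$$\rho\ge c/\ell,\qquad t^{2q+p-1}\rho^{2q}=n.$$
*Let $E'\subset\mathbb R^q$ be an axis-parallel cube of side comparable to $\sigma t$. Let $\mathcal X$ be an axis-parallel $d$-dimensional cube of side $\rho$ in $\{|x|\le1,\ x_1\ge1/2\}$. Assume the following.*

1. *For $\beta\in E'$ and $|x|\le1$, we have $s(\beta)\le t$ and $A''(x^\top\beta)\le C/\sigma^2$.*
2. *There is a unimodal density $\psi\le C/\sigma$ with variance at most $C\sigma^2$, and a Markov kernel taking $Y$ to $V\in\mathbb R\cup\{*\}$, with these properties. For $x\in\mathcal X$ and $\beta\in E'$, the law of $V$ is within $n^{-3}$ in total variation of the density $\psi(\cdot-x^\top\beta)$. For $\beta=0$, $\Pr(V\ne*)\le n^{-3}$.*

*Then the minimax squared Hellinger risk over $\mathcal T_p$ is at least $c\rho^{2d+1}n^{-(q+p-1)/(2q+p-1)}$.*

**Proof** Let $E$ be the cube concentric with $E'$ and of half its side. Divide $E$ into $K=N^q$ cubes of side $a\in[C_*\sigma/\rho,\,2C_*\sigma/\rho]$, with centers $\theta_j$. Thus $N\asymp\rho t\to\infty$. The variance bound gives $|\hat\psi(\xi)|\ge1/2$ for $|\xi|\le c/\sigma$. We can therefore fix $C_*\ge1$ so that
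$$\int_{|\xi|\ge2\pi/(a\rho)}|\hat\psi(\xi)|^2d\xi\ge c/\sigma.$$

Let $\Lambda$ be uniform on $E'$, put $w=t^{-p}/2$, and define
$$F_\omega=w\Lambda+\frac wK\sum_j\omega_j\delta_{\theta_j}+\Big(1-w-\frac wK\sum_j\omega_j\Big)\delta_0.$$
Then $F_\omega\in\mathcal T_p$, and its mass at zero is at least $1/2$. The choice of $t$ gives
$$\frac{wN}{\rho K^2}\asymp\frac1n.\tag{12}$$

*Neighbors.* Fix $x$ and $j$, and let $v$ be uniform on the centered cube of side $Na$ in $\mathbb R^q$. Then $\theta_j\pm v\in E'$. If $|x^\top v|\le\sigma$, condition 1 and the arithmetic–geometric mean inequality give
$$H(y|x,\theta_j+v)+H(y|x,\theta_j-v)\ge cH(y|x,\theta_j)\quad\text{for all }y.$$
The variable $x^\top v$ is symmetric, unimodal and bounded by $\sqrt d\,Na$. Hence $\Pr(|x^\top v|\le\sigma)\ge c\rho/N$. It follows that
$$f_\omega(y|x)\ge c(w\rho/N)H(y|x,\theta_j).$$
Also $f_\omega(y|x)\ge H(y|x,0)/2$. If $\omega$ and $\omega'$ differ only at $j$, then by (12)
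$$d_H^2(f_\omega,f_{\omega'})\le\iint\frac{(f_\omega-f_{\omega'})^2}{f_\omega}\,d\mu\,dQ\le C\frac{w^2}{K^2}\Big(\frac N{w\rho}+1\Big)\le\frac Cn.$$

*Separation.* For $x\in\mathcal X$, put $\tilde f_\omega(v|x)=\int_{E'}\psi(v-x^\top\beta)\,dF_\omega(\beta)$. Under $\Lambda$, the variable $x^\top\beta$ has density at most $1/(Na)$. Along a row of the lattice parallel to $e_1$, unimodality gives
$$\sum\psi(v-x^\top\theta_j)\le\max\psi+1/(ax_1)\le C/\sigma.$$
There are $N^{q-1}$ rows, so $\tilde f_\omega\le Cw/(N\sigma)$.

Markov kernels do not increase Hellinger distance. Condition 2 and Lemma 3.2 therefore give
$$d_H^2(f_\omega,f_{\omega'})\ge c\frac{N\sigma}w\int_{\mathcal X}\int(\tilde f_\omega-\tilde f_{\omega'})^2\,dv\,dx-Cn^{-3}\ge c\rho^d\frac{wN}{K^2}\varrho(\omega,\omega')-Cn^{-3}.$$
By (12), condition (7) holds with $\lambda=c\rho^{d+1}/n$. The risk is thus at least $c\rho^{d+1}(\rho t)^q/n$. Since $t\ge n^{1/(2q+p-1)}$, the lemma follows. ∎

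**Proof of Theorem 2.1(b), Poisson model** Take
$$t=e^{(B+1)/2},\qquad\sigma=e^{-B/2},\qquad\rho=1/(dB),$$
where $B\asymp\ell$ solves $t^{2q+p-1}\rho^{2q}=n$. Let $E'$ have center $Be_1$ and side $2/\sqrt d$, and let $\mathcal X$ have center $(1-1/B)e_1$. Condition 1 holds because $|\beta|\le B+1$ on $E'$. On $\mathcal X\times E'$ we have $x^\top\beta\ge B-3$.

Put $k=\lceil e^{B-4}\rceil$. If $Y<k$, set $V=*$. Otherwise draw $Y$ independent uniform points in $[0,1]$, and let $V$ be minus the logarithm of the $k$th smallest.

These points form the restriction to $[0,1]$ of a Poisson process of rate $e^\eta$ on $[0,\infty)$, where $\eta=x^\top\beta$. The $k$th point of that process is $e^{-\eta}\Gamma_k$, with $\Gamma_k$ a standard gamma variable of shape $k$. Thus $V=\eta-\log\Gamma_k$ unless $Y<k$. For $\eta\ge B-3$,
$$\Pr(Y<k)\le\exp\{k-(1-1/e)e^\eta\}\le n^{-3}.$$
For $\eta=0$, we have $\Pr(Y\ge k)\le e^{e-1-k}\le n^{-3}$.

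The density of $-\log\Gamma_k$ is log-concave. Its maximum is $k^ke^{-k}/(k-1)!\le\sqrt k$, and its variance is $\sum_{j\ge k}j^{-2}\le2/k$. This verifies condition 2. Apply Lemma 3.5 with $q=1$ and with $q=d$, and take the larger bound. ∎

### 3.3 Mixture of normal regressions

Only the cells and the conversion to a location family need to be changed.

**Proof of Theorem 2.1(a), normal model** Use the decomposition of Section 3.2 with $s(\beta)=|\beta|$. The bound (11) is unchanged. Since $|h(y,u+iv)|\le e^{v^2/2}$, unit cubes are cells, and $Ct_0^d=Cm$ of them cover the core.

Lemma 3.1 thus yields a measure $G$ with at most $C\ell^dm$ atoms and $d_H^2(f_0,f_G)\le C\ell m/n$. The atoms have norm at most $n^C$, so $\log(1/\nu_j)\le C\ell$. Lemma 2.2 applies with $R=C\ell^dm$, and $R\ell^2/n\le C\varepsilon_n^2$. ∎

**Proof of Theorem 2.1(b), normal model** Take $\sigma=1$, $\rho=1/(2d)$ and $t=2B$, where $t^{2q+p-1}\rho^{2q}=n$. Let $E'$ have center $Be_1$ and side $B/(2\sqrt d)$, and let $\mathcal X$ have center $3e_1/4$. Condition 1 is immediate, and $x^\top\beta\ge B/4$ on $\mathcal X\times E'$.

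Set $V=Y$ if $Y>B/8$, and $V=*$ otherwise. Since $B$ grows like a power of $n$, condition 2 holds with $\psi$ standard normal. Apply Lemma 3.5 with $q=1$ and with $q=d$. ∎

This completes the proof of Theorem 2.1. For $d=1$, the Poisson and normal exponents agree with those known for mixtures without covariates [9, 15, 21]. In the Poisson case, our $p$ corresponds to twice the moment index of [15].

## 4 Concluding Remarks

For logistic, Poisson and normal mixtures of regressions, the prior mass hypothesis of [2] has been replaced by explicit tail, design and prior conditions. Under these conditions a fixed sieve prior attains the exponents (1) in every fixed dimension, and they are minimax for uniform covariates. The Poisson result answers the question raised in [2] for slope distributions with exponential tails, using the same normal prior on the slopes.

Several questions remain. The logarithmic factors in the upper and lower bounds do not match, and we claim no improvement over existing results for compactly supported slopes. We have not shown that the logistic exponent for arbitrary designs, given in the remark of Section 3.1, is optimal. Finally, the theorem covers the three specified kernels. An unknown common variance would need a new argument, because the proof of Lemma 2.2 relies on the components having independent parameters.
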